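# How Much Smoothness Can a Neighbor Ranking Replace? Sharp Average-Error Rates for Federated Mean Estimation in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Wang and Lin (2023) study federated learning in which each of $K$ devices holds $n$ samples and a list of the other devices sorted by parameter distance. Under federated smoothness $\beta$, their estimator FedKNN has error of order $(\sigma^2/n)\wedge\tau^{2\beta/(2\beta+1)}$, where $\tau=\sigma^2/(nK)$. We determine how far this can be improved for Gaussian means in dimension $d\le2$, when the error is averaged over devices and the lists are least favorable. If $\tau\le1$ and the lists order distances correctly up to an additive error $\gamma\ge0$, the minimax risk is
$$\frac{\sigma^2}{n}\wedge\tau^{\frac{2\beta}{2\beta+1}}\wedge\big(\Psi_d(\tau)+\gamma^2\big),$$
up to constants depending only on $\beta$. In the plane $\Psi_2(\tau)\asymp\tau^{2/3}$, so exact lists give every bounded configuration the rate of smoothness one. On the line $\Psi_1(\tau)=\min_N\{N^{-2}+\tau r_3(N)\}$, where $r_3(N)$ is the size of the largest subset of $\{1,\dots,N\}$ without a three-term arithmetic progression. We also prove that the phenomenon stops at the plane. For $d\ge3$, $\beta<1$, fixed $n$ and $\sigma$, and $K\to\infty$, every estimator is polynomially slower than $\tau^{2/3}$, even with exact lists.

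**Keywords:** federated learning, minimax lower bounds, ordinal embedding, Roth's theorem

## 1. Introduction

A device in a federated system can reduce its variance by using data from similar devices. Zhao et al. (2023) model knowledge of this similarity by a map $\pi$, where $\pi(k,j)$ is the device whose parameter is $j$th closest to the parameter $\theta_k$ of device $k$. Parameters have *federated smoothness* $\beta$ if $\|\theta_k-\theta_{\pi(k,j)}\|\le C(j/K)^\beta$ for all $k,j$. Their estimator FedKNN pools the first $m$ devices on each list. With the best $m$, its squared error is of order at most
$$\frac{\sigma^2}{n}\wedge\tau^{2\beta/(2\beta+1)},\qquad \tau=\frac{\sigma^2}{nK}.\tag{1}$$

They also give a lower bound of this order for one prescribed device. Its two hypotheses differ on a single group of devices, so it does not show that most devices must suffer this error at once. Moreover, FedKNN reads one list at a time, whereas all $K$ lists describe the same Euclidean configuration. This raises a question: *How small can the average error be if the lists are used jointly, and how accurate must they be for this to help?*

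On the line, exact lists reveal the order of the parameters up to reversal. Isotonic regression then gives the rate $\tau^{2/3}$ for any bounded configuration (Zhang, 2002). We show that this rate is suboptimal on the line, optimal in the plane, and unattainable in space. All results concern the Gaussian mean model, the device-averaged risk, the least favorable lists, and $\tau\le1$.

- In Section 3 we construct estimators with risk $O(\Psi_d(\tau)+\gamma^2)$ for bounded configurations in dimension $d\le2$. No smoothness is needed and no logarithm is lost.
- In Section 4.1 we prove matching lower bounds for every finite $\beta\ge0$ and every $\gamma\ge0$. For $d\le2$ and additive errors, this answers the average-risk form of the question of Zhao et al. (2023, Section 6) about inaccurate $\pi$.
- In Section 4.2 we show that the gain over $\tau^{2/3}$ on the line lies between two powers of the maximal density of a progression-free set. The rate $\Psi_1$ is therefore not of the form $\tau^a\log^b(1/\tau)$.
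- In Section 4.3 we show that FedKNN, with any neighborhood size fixed in advance, is suboptimal for exact lists when $d=1,\ \beta\le1$ and when $d=2,\ \beta<1$. Here $n,\sigma$ are fixed and $K\to\infty$.
- In Section 5 we treat fixed $d\ge3$. The rate (1) is optimal for $\beta\ge1$. For $\beta<1$ we rule out $\tau^{2/3}$, but do not find the exact rate.

### 1.1. Related Work

**Theory of collaborative estimation.** The closest work is Zhao et al. (2023), whose model we use. Even et al. (2022) prove matching bounds for a fixed agent given numerical information on distances between local distributions. Blanchard et al. (2024) estimate many high-dimensional means by data-dependent convex combinations. Xu et al. (2020) study regression when a ranking of the function values is available. We know of no published minimax rates for the average risk under rankings of distances.

**Ordinal embedding.** Kleindessner and von Luxburg (2014), Arias-Castro (2017) and Ellenberg and Jain (2019) bound how far distance comparisons determine a configuration that fills a domain. Our configurations are arbitrary and need not be nearly determined, so we must measure how many degrees of freedom remain. Ellenberg and Jain observed that the points of a progression-free set can be moved independently without changing any comparison. Our scalar lower bound uses their observation. Our scalar upper bound shows that no configuration is harder by more than a constant. They also raised the problem of avoiding isosceles triangles in higher dimensions. Korsky (2026) obtains $\Omega(N)$ such points in the $N\times N$ grid by reduction modulo a prime. Section 5 also reduces modulo a prime, but in a rectangular lattice, where a square of side $N$ holds $N^{3/2-o(1)}$ such points.

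**Methods.** We use the entropy theorem of Rudelson and Vershynin (2006), the adaptive partitions of Birman and Solomjak (1967), and least squares over unions of subspaces as in Birgé and Massart (2001). The planar argument was suggested by cone-covering proofs of rectifiability (Mattila, 1995, Chapter 15). The planar example uses van der Corput's digit reversal, in a quantitative form of the parity argument of Davis et al. (1977).

## 2. Preliminaries

### 2.1. Notation

Write $[N]=\{1,\dots,N\}$, and use $\wedge$ and $\vee$ for minimum and maximum. For $\Theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{d\times K}$, put $\|\Theta\|_K^2=K^{-1}\sum_k\|\theta_k\|^2$, with inner product $\langle\cdot,\cdot\rangle_K$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on $\beta$ and $d$.

A set is *progression-free* if it has no solution of $x+z=2y$ with $x\ne z$. Let $r_3(N)$ be the largest size of such a subset of $[N]$, with $r_3(0)=0$. This function is nondecreasing, and
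$$r_3(lN)\le l\,r_3(N)\quad(l\in\mathbb N),\qquad r_3(3N)\ge2r_3(N).\tag{2}$$
The first inequality follows by cutting $[lN]$ into intervals. The second holds because $B\cup(B+2N)$ is progression-free whenever $B\subset[N]$ is. Roth (1953) proved that $r_3(N)=o(N)$. As $N\to\infty$,
$$Ne^{-O(\sqrt{\log N})}\le r_3(N)\le Ne^{-(\log N)^{1/6-o(1)}}.\tag{3}$$
The lower bound is due to Behrend (1946). The upper bound is due to Raghavan (2026), building on Kelley and Meka (2023).

### 2.2. Problem Setup

The following assumption is in force throughout.

**Assumption 1 (Gaussian means).** *There are $K\ge2$ devices. Device $k$ has $n$ samples from $\mathcal N(\theta_k,\sigma^2I_d)$, all samples are independent, and $0<\tau=\sigma^2/(nK)\le1$.*

Let $Y=\Theta+\xi$ be the array of local sample means. The estimator also knows a *list system* $\pi$. Each list $\pi(k,\cdot)$ is a permutation of $[K]$ with $\pi(k,1)=k$.

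**Definition 1 (List accuracy).** *The class $\mathcal C_\gamma(\pi)$ consists of all $\Theta$ of diameter at most $1$ such that*
$$\|\theta_k-\theta_{\pi(k,i)}\|\le\|\theta_k-\theta_{\pi(k,j)}\|+\gamma\qquad\text{for all }k\text{ and all }i<j.$$
*The class $\mathcal P_{\beta,\gamma}(\pi)$ consists of those $\Theta\in\mathcal C_\gamma(\pi)$ with $\|\theta_k-\theta_{\pi(k,j)}\|\le(j/K)^\beta$ for all $k,j$.*

We have rescaled so that the smoothness constant is $1$. When $\gamma=0$, the lists are exact rankings with arbitrary tie-breaking, as in Definition 1 of Zhao et al. (2023). When $\gamma\ge1$, the accuracy condition is vacuous and we recover the parameter space of their Section 4.3. When $\beta=0$, smoothness only bounds the diameter.

We study the minimax average risk
$$R_d(\beta,\gamma)=\max_\pi\ \inf_{\widehat\Theta}\ \sup_{\Theta\in\mathcal P_{\beta,\gamma}(\pi)}\mathbb E\|\widehat\Theta-\Theta\|_K^2 .$$

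In this model FedKNN is $\widehat\theta_k^{(m)}=m^{-1}\sum_{j\le m}Y_{\pi(k,j)}$. Its variance is $d\tau K/m$. Its squared bias is at most $(m/K)^{2\beta}$, and is zero for $m=1$. Taking $m=\lfloor K\tau^{1/(2\beta+1)}\rfloor\vee1$ gives the bound of Zhao et al.:
$$R_d(\beta,\gamma)\lesssim\frac{\sigma^2}n\wedge\tau^{2\beta/(2\beta+1)}.\tag{4}$$

## 3. Rank-Based Least Squares Estimators

Put $H_1(N)=r_3(N)$ and $H_2(N)=N$, and define
$$\Psi_d(\tau)=\min_{N\in\mathbb N}\{N^{-2}+\tau H_d(N)\}.$$
Thus $\Psi_2(\tau)\asymp\tau^{2/3}$. The upper bounds rest on a deterministic statement: at resolution $1/N$, the lists leave only $O(H_d(N))$ degrees of freedom.

**Proposition 1.** *Let $d\in\{1,2\}$. For every $\pi$, $\gamma\ge0$ and $N\in\mathbb N$, there is a family $\mathcal V_N$ of at most $e^{CH_d(N)}$ linear subspaces of $\mathbb R^{d\times K}$, each of dimension at most $CH_d(N)$, such that*
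$$\min_{V\in\mathcal V_N}\min_{G\in V}\|\Theta-G\|_K\le C(N^{-1}+\gamma)\qquad\text{for all }\Theta\in\mathcal C_\gamma(\pi).$$
*The constant $C$ is absolute.*

On the line, we show that a set shattered by the class must be progression-free after rounding. In the plane, the distance to a fixed device is monotone along its list, and three such distances determine a point. The difficulty is that three fixed devices give an ill-conditioned system when the configuration is nearly collinear. We therefore cut the configuration into annuli and use two further devices inside each annulus. A stopping rule makes each system well-conditioned, and a maximal inequality bounds the total cost.

**Theorem 1.** *Let $d\in\{1,2\}$, and let $N$ attain the minimum defining $\Psi_d(\tau)$.*

*(a) A nearest point $\widehat\Theta$ to $Y$ in $\bigcup_{V\in\mathcal V_N}V$ satisfies*
$$\sup_{\Theta\in\mathcal C_\gamma(\pi)}\mathbb E\|\widehat\Theta-\Theta\|_K^2\lesssim\Psi_d(\tau)+\gamma^2 .$$

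*(b) A nearest point $\widetilde\Theta$ to $Y$ in the closed set $\mathcal C_0(\pi)$ satisfies*
$$\sup_{\Theta\in\mathcal C_0(\pi)}\mathbb E\|\widetilde\Theta-\Theta\|_K^2\lesssim\frac{\sigma^2}n\wedge\Psi_d(\tau).$$

The estimator in (b) needs no knowledge of $\sigma$, $\beta$ or $r_3$. For $d=1$ it is the better of the solutions of two convex quadratic programs with $O(K^2)$ linear constraints; see Appendix A.1.

## 4. Optimal Rates in Dimensions One and Two

### 4.1. Minimax Lower Bounds

Our main result is that the better of (4) and Theorem 1 cannot be improved.

**Theorem 2 (Minimax rate).** *For $d\in\{1,2\}$, $0\le\beta<\infty$ and $\gamma\ge0$,*
$$R_d(\beta,\gamma)\asymp\frac{\sigma^2}n\wedge\tau^{2\beta/(2\beta+1)}\wedge\big(\Psi_d(\tau)+\gamma^2\big).$$

To interpret this, fix $n$ and $\sigma$ and let $K\to\infty$. In the plane with $\beta<1$, lists of accuracy $\gamma\lesssim\tau^{1/3}$ are as useful as exact lists, and they raise the effective smoothness to $1$. For larger $\gamma$ the risk is of order $\gamma^2$, until $\gamma$ reaches $\tau^{\beta/(2\beta+1)}$. Beyond that point FedKNN is optimal.

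The hard planar instances consist of clusters near a line, each of which can move independently in the normal direction. Equal spacing would create ties, and the way these ties are broken would reveal the movements. A digit-reversal perturbation separates all ties by the required margin without discarding any cluster. This is why $r_3$ appears on the line and not in the plane.

### 4.2. The Scalar Rate and Roth's Theorem

**Corollary 1.** *Let $N_0=\lceil\tau^{-1/3}\rceil$ and $\varrho=r_3(N_0)/N_0$. Then*
$$\tau^{2/3}\varrho\lesssim\Psi_1(\tau)\lesssim\tau^{2/3}\varrho^{2/3}.$$
*In particular, for $0\le\beta\le1$ and fixed $n,\sigma$, as $K\to\infty$,*
$$K^{-2/3}e^{-O(\sqrt{\log K})}\le R_1(\beta,0)\le K^{-2/3}e^{-(\log K)^{1/6-o(1)}}.$$

In this regime, the statement $R_1(\beta,0)=o(K^{-2/3})$ is equivalent to Roth's theorem. Improving either exponent of $\log K$ above is equivalent to improving the corresponding exponent in (3).

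### 4.3. Suboptimality of FedKNN

A sharper analysis of FedKNN would not give these gains.

**Theorem 3.** *Let $d\ge1$ and $0\le\beta\le1$. For each $m\in[K]$ there are $\pi$ and $\Theta\in\mathcal P_{\beta,0}(\pi)$ with*
$$\mathbb E\|\widehat\Theta^{(m)}-\Theta\|_K^2\gtrsim\frac{\sigma^2}n\wedge\tau^{(1+\beta)/(2+\beta)}.$$

Suppose that the lists are exact, that $m$ is chosen without looking at $\pi$ or the data, and that $K\to\infty$ with $n,\sigma$ fixed. Then FedKNN can be rate-optimal on the line if and only if $\beta>1$, and in the plane if and only if $\beta\ge1$.

## 5. Impossibility Beyond the Plane

Since the second dimension does not change the exponent $2/3$, one might expect the same of every fixed dimension. This is false.

**Theorem 4.** *Let $d\ge3$ and $\gamma\ge0$.*

*(a) If $1\le\beta<\infty$, then $R_d(\beta,\gamma)\asymp(\sigma^2/n)\wedge\tau^{2\beta/(2\beta+1)}$.*

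*(b) If $0\le\beta<1$, put $\bar\beta=\beta\vee\frac12$. For every $\nu>0$ there is $c=c(\beta,\nu)>0$ such that*
$$R_d(\beta,\gamma)\ge c\,\tau^{\nu}\Big(\frac{\sigma^2}n\wedge\tau^{4\bar\beta/(5\bar\beta+1)}\Big).$$

The exponent $4\bar\beta/(5\bar\beta+1)$ equals $4/7$ for $\beta\le1/2$ and is below $2/3$ for every $\beta<1$. Hence exact lists give all bounded configurations the rate $\tau^{2/3}$ if and only if $d\le2$.

The construction uses the planar lattice with quadratic form $u^2+pv^2$, where $p$ is prime. On a large subset of a box in this lattice, the squared distances from each point are distinct integers. Each point can then be lifted independently into the third dimension without changing any list.

## 6. Discussion and Future Work

For Gaussian means in dimensions one and two, Theorem 2 gives the optimal average error at every finite smoothness and every list accuracy. Three questions remain.

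The first is the exact rate for $d\ge3$ and $\beta<1$. We do not claim that Theorem 4(b) is sharp. The second is computation. We have an efficient implementation only for exact lists on the line, and our estimators use a server that receives all local means and lists. The third is the extension of the upper bounds to general strongly convex losses with finite gradient variance. Proposition 1 does not involve the noise, but the proof of Theorem 1 uses Gaussian tails.

## References

E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 23(3), 2017.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3), 1967.

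G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

J. A. Davis, R. C. Entringer, R. L. Graham, and G. J. Simmons. On permutations containing no long arithmetic progressions. *Acta Arithmetica*, 34, 1977.

J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

M. Even, L. Massoulié, and K. Scaman. On sample optimality in personalized collaborative and federated learning. In *Advances in Neural Information Processing Systems*, 2022.

Z. Kelley and R. Meka. Strong bounds for 3-progressions. In *IEEE Symposium on Foundations of Computer Science*, pages 933–973, 2023.

M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. In *Conference on Learning Theory*, pages 40–67, 2014.

S. Korsky. Avoiding isosceles triangles in the integer grid. arXiv:2611.35008, 2026.

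P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

R. Raghavan. Improved bounds for 3-progressions. arXiv:2603.27045, 2026.

K. F. Roth. On certain sets of integers. *Journal of the London Mathematical Society*, 28:104–109, 1953.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164(2):603–648, 2006.

Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *Journal of Machine Learning Research*, 21, 2020.

C.-H. Zhang. Risk bounds in isotonic regression. *The Annals of Statistics*, 30(2), 2002.

X. Zhao, H. Wang, and W. Lin. The aggregation–heterogeneity trade-off in federated learning. In *Conference on Learning Theory*, PMLR 195:5478–5502, 2023.

## Appendix A. Upper Bounds

All constants in this appendix are absolute. Lemmas 1–3 are stated and proved in Appendix B.5.

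### A.1. Proof of Proposition 1 for $d=1$

A class $F$ of real functions *$t$-shatters* a set $S$ if there are levels $(h_i)_{i\in S}$ with the following property. For every $S'\subset S$, some $f\in F$ has $f(i)\ge h_i+t$ on $S'$ and $f(i)\le h_i$ on $S\setminus S'$. Let $v(F,t)$ be the largest size of such a set. Let $D(F,t)$ be the supremum, over finitely supported probability measures $P$, of the logarithm of the largest size of a $t$-separated subset of $F$ in $L_2(P)$. We use the following result.

> **Rudelson and Vershynin (2006, Theorem 1.3).** Suppose that, for some $a>1$, we have $v(F,at)\le v(F,t)/2$ for all $t>0$. Then $D(F,t)\le C_a\,v(F,c_0t)$ for all $t>0$, where $c_0>0$ is absolute and $C_a$ depends only on $a$.

**Step 1: orientation.** Let $a=\pi(1,K)$ and
$$F=\{\Theta\in\mathcal C_\gamma(\pi)\cap[0,1]^K:\ \theta_a\le\theta_1\}.$$
Every member of $\mathcal C_\gamma(\pi)$ is a constant plus or minus a member of $F$.

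For $\Theta\in F$, list $1$ gives $|\theta_j-\theta_1|\le\theta_1-\theta_a+\gamma$. Hence $\theta_j\ge\theta_a-\gamma$ for every $j$. If $i$ precedes $j$ in list $a$, which we write $i\prec j$, then
$$\theta_i-\theta_a\le|\theta_j-\theta_a|+\gamma\le\theta_j-\theta_a+3\gamma.\tag{5}$$
When $\gamma=0$, this shows that $\mathcal C_0(\pi)$ is the union of a part that is nondecreasing along $\prec$ and its negative. On each part the signs of all differences are fixed, so the constraints are linear. This gives the two quadratic programs mentioned in Section 3.

**Step 2: shattered sets.** Let $t>7\gamma$, and suppose that $F$ $t$-shatters $S$ with levels $h_i$. Then $0\le h_i\le1-t$. For $i\prec j$ in $S$, choose a function that is high at $i$ and low at $j$. By (5),
$$h_j-h_i\ge t-3\gamma>t/2 .$$

Now let $i\prec k\prec j$ in $S$. By (5), for every $\Theta\in F$ the quantities
$$|\theta_j-\theta_k|-|\theta_i-\theta_k|\qquad\text{and}\qquad\theta_i+\theta_j-2\theta_k$$
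differ by at most $6\gamma$. Suppose that $|h_i+h_j-2h_k|<t$. A function that is high at $i,j$ and low at $k$ makes the second quantity exceed $t$, so the first exceeds $\gamma$. The opposite pattern makes the first less than $-\gamma$. Whichever of $i,j$ comes first in list $k$, one of these two functions violates Definition 1. Therefore $|h_i+h_j-2h_k|\ge t$.

It follows that the integers $\lfloor2h_i/t\rfloor$, $i\in S$, are distinct. They are also progression-free, since rounding down changes a second difference by less than $2$. Thus
$$v(F,t)\le r_3(\lfloor2/t\rfloor)\qquad(t>7\gamma).\tag{6}$$

**Step 3: regularity.** To apply the quoted theorem we enlarge $F$. Define
$$\phi(t)=\begin{cases}r_3(\lfloor2/t\rfloor),&t>7\gamma,\\ K\,r_3(\lfloor2/t\rfloor),&0<t\le7\gamma.\end{cases}$$
We always have $v(F,t)\le K$, and $v(F,t)=0$ for $t>1$. Together with (6), this gives $v(F,t)\le\phi(t)$ for all $t>0$. The function $\phi$ is nonincreasing and left-continuous, and $\phi(3t)\le\phi(t)/2$ by (2).

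Let $t_i=\max\{t:\phi(t)\ge i\}$. Let $F'$ consist of all functions $g$ on $\mathbb N$ with $0\le g(i)\le t_i$. Then $v(F',t)=\phi(t)$. Regard $F$ and $F'$ as classes on the disjoint union of their domains, extending functions by zero. All these functions are nonnegative, so shattering levels are nonnegative, and a shattered set cannot meet both domains. Both classes contain zero, so $v(F\cup F',t)=\phi(t)$.

Apply the quoted theorem to $F\cup F'$ with $t=(7\gamma+2/N)/c_0$. It gives $D(F,t)\le Cr_3(N)$. Hence $F$ has a $t$-net in $\|\cdot\|_K$ of size at most $e^{Cr_3(N)}$. Take $\mathcal V_N$ to consist of the spaces $\operatorname{span}(f,\mathbf 1)$ with $f$ in this net. ∎

### A.2. Proof of Proposition 1 for $d=2$

**Step 1: the subspaces.** For a nonempty $S\subset[K]$, put $\mu(S)=|S|/K$. Its *anchors* are its smallest index $p(S)$ and the element $q(S)$ of $S$ that comes last in list $p(S)$. Let $a,b$ be the anchors of $[K]$, and let $S_0$ be the set of devices whose lists place $b$ before $a$.

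To *halve* an ordered set $S$ is to split it into its first $\lfloor|S|/2\rfloor$ elements and the rest. Repeated halving gives a binary tree, which is determined by its shape. A *scheme* on $S_0$ consists of:

- a halving tree of $S_0$, ordered by list $a$;
- a set of marked leaves of this tree;
- for each marked leaf $S$, three halving trees of $S$, ordered by lists $a$, $p(S)$ and $q(S)$.

A scheme on $[K]\setminus S_0$ is defined in the same way, with $b$ in place of $a$. To a pair of schemes we associate the space of arrays whose two coordinates are linear combinations of the indicators of the leaves of all the trees.

If the trees have $T$ nodes in total, this space has dimension at most $2T$. Given $\pi$, it is specified by at most $2T$ bits, which record the shapes and the marks. Let $\mathcal V_N$ consist of these spaces with $T\le C_0N$, for a large constant $C_0$. It remains to prove the approximation bound.

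**Step 2: distances.** Fix $\Theta\in\mathcal C_\gamma(\pi)$. Put $d_c(k)=\|\theta_c-\theta_k\|$, and let $\rho_c$ be the running maximum of $d_c$ along list $c$. Then $\rho_c$ is nondecreasing along that list, is at most the diameter of $\Theta$, and satisfies $d_c\le\rho_c\le d_c+\gamma$.

Let $s(S)$ be the distance between the parameters of the anchors of $S$. By Definition 1,
$$\operatorname{diam}\{\theta_k:k\in S\}\le2(s(S)+\gamma).\tag{7}$$
Put $s_0=s([K])$. If $s_0\le10\gamma$, a constant array approximates $\Theta$ within $O(\gamma)$, and we are done. Otherwise the diameter of $\Theta$ is at most $2.2s_0$. We treat $S_0$; the argument for its complement exchanges $a$ and $b$.

For $k\in S_0$ we have $d_b(k)\le d_a(k)+\gamma$, so
$$2\langle\theta_k-\theta_a,\theta_b-\theta_a\rangle=s_0^2+d_a(k)^2-d_b(k)^2\ge s_0^2-4.4s_0\gamma\ge s_0^2/2 .$$
Consequently,
$$\|z-\theta_a\|\ge s_0/4\qquad\text{for all }z\in\operatorname{conv}\{\theta_k:k\in S_0\}.\tag{8}$$

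**Step 3: local coordinates.** For $S\subset S_0$, let $w(S)=\max_S\rho_a-\min_S\rho_a$. Call $S$ *transversal* if $s(S)>24(w(S)+\gamma)$.

Let $S$ be transversal, with anchors $p,q$ and $s=s(S)$. Set
$$z=\frac{\theta_p+\theta_q}2,\qquad e_1=\frac{\theta_p-\theta_q}s,\qquad e_2=\frac{z-\theta_a}{\|z-\theta_a\|}.$$
By (8),
$$|\langle e_1,e_2\rangle|=\frac{|d_a(p)^2-d_a(q)^2|}{2s\|z-\theta_a\|}\le\frac{6s_0(w(S)+\gamma)}{ss_0/2}<\frac12 .$$
So $e_1,e_2$ form a basis of $\mathbb R^2$ with bounded condition number. This is the only place where we use $d=2$.

Expanding squares gives, up to additive terms that do not depend on $k$,
$$\langle\theta_k,e_1\rangle=\frac{d_q(k)^2-d_p(k)^2}{2s},\qquad
\langle\theta_k,e_2\rangle=\frac{2d_a(k)^2-d_p(k)^2-d_q(k)^2}{4\|z-\theta_a\|}.$$
Define $f_a=\rho_a^2/s_0$, $f_p=\rho_p^2/s$ and $f_q=\rho_q^2/s$. On $S$ we have $\rho_a\le3s_0$, and $\rho_p,\rho_q\le3s$ by (7). Thus replacing $\rho_c$ by $d_c$ changes $f_c$ by at most $6\gamma$. Using (8) and $s\le3s_0$, we obtain
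$$\theta_k=v_0+f_a(k)v_a+f_p(k)v_p+f_q(k)v_q+O(\gamma)\qquad(k\in S),\tag{9}$$
where $v_0,v_a,v_p,v_q$ do not depend on $k$ and the last three have norm $O(1)$.

Each $f_c$ is nondecreasing along list $c$. Its oscillation on $S$ is at most $9s$; for $f_a$ it is at most $6w(S)$.

**Step 4: choice of the scheme.** Put $\eta=N^{-3}$. Starting from $S_0$, halve a node $S$ whenever it is not transversal and $\mu(S)w(S)^2>\eta$. The resulting tree is contained in the tree of Lemma 1 for $\rho_a$, so it has $O(N)$ nodes. Mark the transversal leaves with $s(S)>100\gamma$.

An unmarked leaf either has $s(S)\le100\gamma$, or is not transversal and has $\mu(S)w(S)^2\le\eta$. By (7), approximating $\Theta$ by a constant there contributes $O(\eta+\mu(S)\gamma^2)$ to the squared error.

On a marked leaf, apply Lemma 1 to each of $f_a,f_p,f_q$, and substitute the piecewise constant approximations into (9). The three trees have a total of
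$$T_S\lesssim1+N\big(\mu(S)s(S)^2\big)^{1/3}$$
nodes. The contribution to the squared error is $O(\eta T_S+\mu(S)\gamma^2)$.

It therefore suffices to prove
$$\sum_{S\text{ marked}}\big(\mu(S)s(S)^2\big)^{1/3}\lesssim1.\tag{10}$$
Indeed, the scheme then has $O(N)$ nodes, and the squared error is $O(N\eta+\gamma^2)=O(N^{-2}+\gamma^2)$.

**Step 5: proof of (10).** If the root is marked, the sum is at most $1$. Otherwise each marked leaf $S$ has a parent $S^+$, which is not transversal. By (7),
$$s(S)\le48w(S^+)+50\gamma\le48w(S^+)+s(S)/2 .$$
Put $t(S)=w(S^+)/\mu(S^+)$. Since $\mu(S^+)\le3\mu(S)$, we get $s(S)\le288\,t(S)\mu(S)$. The sum in (10) is thus at most a constant times $\sum_S\mu(S)t(S)^{2/3}$.

Fix $t>0$ and consider the maximal sets among the parents with $w(S^+)>t\mu(S^+)$. They are disjoint intervals of $S_0$ in the order of list $a$. Their values of $w$ sum to at most $1$, because $\rho_a$ is monotone with values in $[0,1]$. Hence the marked leaves with $t(S)>t$ have total mass at most $1\wedge t^{-1}$. It follows that
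$$\sum_S\mu(S)t(S)^{2/3}\le\int_0^\infty(1\wedge u^{-3/2})\,du=3 .$$
This proves (10). ∎

### A.3. Proof of Theorem 1

If $\Pi_V$ is the orthogonal projection onto $V$, then $\|\Pi_V\xi\|_K^2/\tau$ is chi-squared with $\dim V$ degrees of freedom. Recall that $\mathbb Ee^{\chi_l^2/4}=2^{l/2}$. For at most $e^h$ subspaces of dimension at most $h$, Jensen's inequality gives
$$\mathbb E\max_V\|\Pi_V\xi\|_K^2\le4\tau\log(e^h2^{h/2})\le6\tau h.\tag{11}$$

**(a)** Let $G$ be the approximation to $\Theta$ from Proposition 1. Put $\varepsilon=\|G-\Theta\|_K$ and $\Delta=\|\widehat\Theta-\Theta\|_K$. Let $U$ be the largest norm of a projection of $\xi$ onto $V+\mathbb RG$ with $V\in\mathcal V_N$. Since $\widehat\Theta$ is at least as close to $Y$ as $G$ is,
$$\Delta^2\le\varepsilon^2+2\langle\xi,\widehat\Theta-G\rangle_K\le\varepsilon^2+2U(\Delta+\varepsilon).$$
Thus $\Delta^2\lesssim\varepsilon^2+U^2$, and (11) proves the claim.

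**(b)** Put $\Delta=\|\widetilde\Theta-\Theta\|_K$. Optimality gives $\Delta^2\le2\langle\xi,\widetilde\Theta-\Theta\rangle_K$. In particular $\mathbb E\Delta^2\le4d\sigma^2/n$.

For $l\ge0$, choose $G_l$ in a member of $\mathcal V_{2^lN}$ with $\|G_l-\widetilde\Theta\|_K\le C2^{-l}/N$. Let $U_0$ be the largest norm of a projection of $\xi$ onto $V+\mathbb R\Theta$ with $V\in\mathcal V_N$. For $l\ge1$, define $U_l$ in the same way using the spaces $V+V'$ with $V\in\mathcal V_{2^lN}$ and $V'\in\mathcal V_{2^{l-1}N}$. By (2) and (11), $\mathbb EU_l^2\lesssim\tau2^lH_d(N)$.

The expansion $\widetilde\Theta-\Theta=(G_0-\Theta)+\sum_{l\ge1}(G_l-G_{l-1})$ gives
$$\Delta^2\lesssim U_0\Delta+N^{-1}\sum_{l\ge0}2^{-l}U_l .$$
Hence $\mathbb E\Delta^2\lesssim\tau H_d(N)+N^{-1}\sqrt{\tau H_d(N)}\lesssim\Psi_d(\tau)$. ∎

## Appendix B. Lower Bounds

The constructions share one form. Call points $x_1,\dots,x_M\in\mathbb R^d$ *$\epsilon$-flexible* if they are pairwise at least $\epsilon$ apart and, for some unit vector $u$, a single list system ranks distances exactly in all the configurations
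$$(x_i+t_iu)_{i\le M},\qquad t\in[0,\epsilon]^M .$$
An *$A$-scaffold* for these points is a sequence $y_1,\dots,y_J$ with $M\le J\le K/2$ such that, for all $i\le M$ and $j\le J$, at least $j$ of its terms lie within $A(j/J)^\beta$ of $x_i$.

Lemma 3 shows that $M$ such points with such a scaffold give
$$R_d(\beta,0)\gtrsim(\epsilon/A)^2\wedge\tau M.\tag{12}$$
We also use that $R_d(\beta,\gamma)$ is nondecreasing in $\gamma$ and that $\tau K=\sigma^2/n$.

### B.1. Proof of Theorem 2

The upper bound follows from (4) and Theorem 1(a). The lower bound follows from four constructions.

**(i) Inaccurate lists, any $d$.** Let $M=\lfloor K\wedge\tau^{-1/(2\beta+1)}\rfloor$. Divide the devices into $M$ groups of size at least $K/(2M)$, and let each device list its own group first. Fix a unit vector $u$, and give each group the parameter $0$ or $\delta u$. If $\delta\le\gamma\wedge(2M)^{-\beta}$, all these configurations lie in $\mathcal P_{\beta,\gamma}(\pi)$. Lemma 2 gives
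$$R_d(\beta,\gamma)\gtrsim\gamma^2\wedge\frac{\sigma^2}n\wedge\tau^{2\beta/(2\beta+1)}.\tag{13}$$

**(ii) The line, $\beta\le1$.** Let $Q$ be the largest positive integer with $\tau r_3(Q)\le Q^{-2}$. Then
$$\Psi_1(\tau)\le2\tau r_3(Q+1)\le4\tau r_3(Q).$$
Put $J=\lfloor K/2\rfloor$ and $M=r_3(Q)\wedge J$. Take a progression-free subset of $[Q]$ of size $M$ and divide it by $Q$. The distances from any of these points to the others are distinct multiples of $1/Q$, so the points are $1/(4Q)$-flexible.

Every point of $[0,1]$ has at least $j$ of the points $1/J,2/J,\dots,1$ within distance $j/J\le(j/J)^\beta$. These form a $1$-scaffold. By (12),
$$R_1(\beta,0)\gtrsim\tau M\gtrsim\frac{\sigma^2}n\wedge\Psi_1(\tau).\tag{14}$$

**(iii) The line, $\beta>1$.** By Behrend's bound there are an integer $Q$, depending only on $\beta$, and a progression-free set $B\subset\{0,\dots,Q-1\}$ whose size $b$ satisfies $b^\beta\ge2Q$. Let $M=b^L$ be the largest power of $b$ not exceeding $(K/2)\wedge\tau^{-1/(2\beta+1)}$.

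Take the $M$ integers $\sum_{l<L}z_l(2Q)^l$ with all $z_l\in B$. Adding two of them produces no carries, so they are progression-free and hence $1/4$-flexible.

Let $b^{i-1}<j\le b^i$. The $b^i$ points that share all digits of index at least $i$ with a given point lie within $(2Q)^i\le(bj)^\beta$ of it. So the points form their own scaffold with $A=(bM)^\beta$. By (12),
$$R_1(\beta,0)\gtrsim\frac{\sigma^2}n\wedge\tau^{2\beta/(2\beta+1)}.\tag{15}$$

**(iv) Dimension $d\ge2$, any $\beta$.** For a nonnegative integer with binary expansion $i=\sum_{l\ge0}i_l2^l$, put $\varphi(i)=\sum_{l\ge0}i_l2^{-l}\in[0,2)$. We claim that
$$|\varphi(k+h)+\varphi(k-h)-2\varphi(k)|\ge\frac1{2h}\qquad(1\le h\le k).\tag{16}$$
Let $2^v$ be the largest power of $2$ dividing $h$, and consider the contributions of the digits.

- Digits below $v$ agree in all three integers and contribute nothing.
- Digit $v$ of both $k+h$ and $k-h$ is opposite to that of $k$. It contributes $\pm2\cdot2^{-v}$.
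- Digit $v+1$ differs between $k+h$ and $k-h$. It contributes $\pm2^{-v-1}$.
- The remaining digits contribute at most $2\sum_{l\ge v+2}2^{-l}=2^{-v}$ in absolute value.

The total has absolute value at least $2^{-v-1}\ge1/(2h)$, which proves (16).

Place the points $x_i=i+\varphi(i)/8$, $0\le i<M$, on the first coordinate axis. Let $i,j,k$ be distinct, and compare the distances from $x_k$ to $x_i$ and to $x_j$. If $|i-k|\ne|j-k|$, they differ by at least $1/2$ and their sum is at least $1$. If $\{i,j\}=\{k-h,k+h\}$, they differ by at least $1/(16h)$ by (16), and their sum is at least $h$. In both cases the squared distances differ by at least $1/16$.

Moving the points along the second axis by amounts in $[0,1/5]$ increases each squared distance by between $0$ and $1/25$. The points are therefore $1/5$-flexible.

Put $\beta'=\beta\vee1$. Any $j$ consecutive points have diameter at most $j\le M^{\beta'}(j/M)^\beta$, so the points form their own scaffold with $A=M^{\beta'}$. Choosing $M=\lfloor(K/2)\wedge\tau^{-1/(2\beta'+1)}\rfloor$ in (12) gives
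$$R_d(\beta,0)\gtrsim\frac{\sigma^2}n\wedge\tau^{2\beta'/(2\beta'+1)}\qquad(d\ge2).\tag{17}$$

For $d\in\{1,2\}$ and every $\beta$, the bounds (14), (15) and (17) imply
$$R_d(\beta,\gamma)\gtrsim\frac{\sigma^2}n\wedge\tau^{2\beta/(2\beta+1)}\wedge\Psi_d(\tau).$$
Adding (13) completes the proof. ∎

### B.2. Proof of Corollary 1

Considering $N\le N_0$ and $N\ge N_0$ separately gives
$$\Psi_1(\tau)\ge N_0^{-2}\wedge\tau r_3(N_0)\gtrsim\tau^{2/3}\varrho .$$
For the upper bound take $N=N_0\lceil\varrho^{-1/3}\rceil\asymp(\tau\varrho)^{-1/3}$. By (2), $r_3(N)\le\varrho N$, so $\Psi_1(\tau)\lesssim(\tau\varrho)^{2/3}$. The last assertion follows from Theorem 2 and (3). ∎

### B.3. Proof of Theorem 3

For $m=1$ the risk is $d\sigma^2/n$, so let $m\ge2$. Put $J=\lfloor(K/m)^\beta\rfloor$ and $\delta=(m/K)^\beta/15$. Divide the devices into $J$ blocks of size at least $\lfloor K/J\rfloor\ge m$. In block $i$, place $\lfloor m/2\rfloor$ devices at $3i\delta$ on the first axis and the rest at $(3i+1)\delta$. Let $\pi$ be an exact ranking.

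We check smoothness. For $j\le m/3$, the $j$th neighbor of any device is at distance zero. For $j>m/3$, any $J\wedge\lceil2jJ/K\rceil$ consecutive blocks contain at least $j$ devices. The $j$th neighbor is thus within
$$3\delta\Big(1+\frac{2jJ}K\Big)\le\frac35\Big(\frac jK\Big)^\beta+\frac25\cdot\frac jK\le\Big(\frac jK\Big)^\beta .$$

A device at $3i\delta$ pools $\lfloor m/2\rfloor$ devices at its own position and $\lceil m/2\rceil$ devices at $(3i+1)\delta$. Its bias is at least $\delta/2$. The average risk is therefore at least
$$\frac{J\lfloor m/2\rfloor}K\cdot\frac{\delta^2}4+\frac{\tau K}m\gtrsim\Big(\frac mK\Big)^{1+\beta}+\frac{\tau K}m\ge\tau^{(1+\beta)/(2+\beta)}.\qquad∎$$

### B.4. Proof of Theorem 4

Part (a) follows from (4) and (17). For (b), put
$$\kappa=\frac{1-\bar\beta}{\bar\beta}\in(0,1],\qquad\alpha=1+\frac\kappa2,\qquad P=(K/2)^{1/\alpha}\wedge\tau^{-1/(2+\alpha)}.$$
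Then
$$\tau P^\alpha\asymp\frac{\sigma^2}n\wedge\tau^{4\bar\beta/(5\bar\beta+1)}.$$
If $P<2$, the claim follows from $R_d(\beta,0)\gtrsim\tau$, a consequence of (17). Otherwise choose a prime $p\in(P/2,P]$ and put $q=\lfloor p^{\kappa/2}\rfloor$.

Let $U\subset[0,p/2)$ and $V\subset[0,q)$ be progression-free sets of integers of maximal size. Define
$$X=\{(u,\sqrt p\,v,0,\dots,0):u\in U,\ v\in V\}.$$
By Behrend's bound, $M=|X|\ge c(\beta,\nu)\,p^{\alpha-\nu}$.

**Flexibility.** Squared distances in $X$ are integers. Suppose that three points of $X$ satisfy
$$(u'-u)^2+p(v'-v)^2=(u''-u)^2+p(v''-v)^2 .$$
Then $p$ divides $(u'-u'')(u'+u''-2u)$. Both factors have absolute value less than $p$, so one of them vanishes. Since $U$ is progression-free, $u'=u''$ in either case. The equation now gives $(v'-v'')(v'+v''-2v)=0$, and likewise $v'=v''$.

Thus the squared distances from each point of $X$ are distinct integers. Moving the points along the third axis by amounts in $[0,1/2]$ increases each by between $0$ and $1/4$. So $X$ is $1/2$-flexible.

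**Scaffold.** Take all points $(u,\sqrt p\,v,0,\dots,0)$ with integers $0\le u<p$ and $0\le v<q$. Their number is $J=pq\le p^\alpha\le K/2$.

Fix $x\in X$ and $j\le J$, and put $t=j/J$ and $r=pt^{\bar\beta}$. The number of scaffold points within $r$ of $x$ in each coordinate is at least
$$\big(p\wedge(\lfloor r\rfloor+1)\big)\cdot\big(q\wedge(\lfloor r/\sqrt p\rfloor+1)\big).$$
The first factor is at least $pt^{\bar\beta}$. For the second, note that $\lfloor z\rfloor+1\ge z^\kappa$ for $z\ge0$, and
$$(r/\sqrt p)^\kappa=p^{\kappa/2}t^{1-\bar\beta}\ge qt^{1-\bar\beta}.$$
The product is therefore at least $pqt=j$. These points lie within $2r\le2p(j/J)^\beta$ of $x$, so we have a $2p$-scaffold.

Since $\tau p^{\alpha+2}\le1$, we have $\tau M\le p^{-2}$ and $p^{-\nu}\ge\tau^\nu$. By (12),
$$R_d(\beta,0)\gtrsim\tau M\ge c'(\beta,\nu)\,\tau^\nu\cdot\tau P^\alpha .\qquad∎$$

### B.5. Technical Lemmas

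The first lemma is a discrete form of the Birman–Solomjak argument.

**Lemma 1.** *Let $f$ be monotone on an ordered set $S\subset[K]$, with oscillation at most $v$, and let $\eta>0$. Starting from $S$, halve each block $B$ for which $\mu(B)(\operatorname{osc}_Bf)^2>\eta$. The resulting tree has $T\lesssim1+(\mu(S)v^2/\eta)^{1/3}$ nodes. Some function $\bar f$ that is constant on each leaf satisfies $K^{-1}\sum_{k\in S}(f(k)-\bar f(k))^2\le\eta T$.*

**Proof.** The error bound follows from the stopping rule. Put $x=\mu(S)v^2/\eta$. If $x\le1$, nothing is halved, so assume $x>1$.

A block at depth $l$ has at most $\lceil2^{-l}|S|\rceil$ elements. If it is halved, it has at least two elements, so its mass is at most $2^{1-l}\mu(S)$. Its oscillation then exceeds $(\eta2^{l-1}/\mu(S))^{1/2}$.

The oscillations at one depth sum to at most $v$. Hence at most $2^l\wedge(2^{1-l}x)^{1/2}$ blocks are halved at depth $l$. Summing over $l$, split at $2^l=x^{1/3}$, gives $O(x^{1/3})$. ∎

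The second lemma is Assouad's argument with unequal groups.

**Lemma 2.** *Let $g:[K]\to[M]$ have all fibers of size at least $K/(4M)$, let $z_1,\dots,z_M\in\mathbb R^d$, and let $u$ be a unit vector. Suppose that, for one $\pi$, the configurations*
$$\theta_k^\omega=z_{g(k)}+\delta\omega_{g(k)}u,\qquad\omega\in\{0,1\}^M,\quad0\le\delta\le\delta_0,$$
*all lie in $\mathcal P_{\beta,\gamma}(\pi)$. Then $R_d(\beta,\gamma)\gtrsim\delta_0^2\wedge\tau M$.*

**Proof.** Take $\delta^2=\delta_0^2\wedge\tau M$ and draw $\omega$ uniformly. At least $M/2$ fibers have size at most $2K/M$, and together they contain at least $K/8$ devices.

Flipping the bit of such a fiber gives two sample laws with Kullback–Leibler divergence at most
$$\frac{2K}M\cdot\frac{n\delta^2}{2\sigma^2}\le1 .$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Condition on the other bits and apply Le Cam's two-point bound. Every device in the fiber has Bayes risk at least $\delta^2(1-2^{-1/2})/8$. Averaging over devices proves the lemma. ∎

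**Lemma 3.** *If $x_1,\dots,x_M\in\mathbb R^d$ are $\epsilon$-flexible and have an $A$-scaffold, then (12) holds.*

**Proof.** Assign $\lfloor K/(2M)\rfloor\ge K/(4M)$ devices to each $x_i$. For each scaffold point, assign $\lfloor K/(2J)\rfloor\ge K/(4J)$ further devices to a point $x_i$ nearest to it. Assign the remaining devices arbitrarily. This defines $g:[K]\to[M]$.

We claim that, for all $i\le M$ and $j\le K$, at least $j$ devices are assigned within distance $2A(8j/K)^\beta$ of $x_i$.

- If $j\le K/(4J)$, the devices assigned to $x_i$ suffice, since $M\le J$.
- If $K/(4J)<j\le K/4$, put $l=\lceil4jJ/K\rceil$. Then $l\le J$ and $l/J\le8j/K$. There are $l$ scaffold points within $A(l/J)^\beta$ of $x_i$. They account for at least $lK/(4J)\ge j$ devices, each assigned within twice that distance of $x_i$.
- If $j>K/4$, use that all of $x_1,\dots,x_M$ lie within $A$ of $y_1$, and hence within $2A$ of one another.

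Put $\lambda=1/(4\cdot8^\beta A)$. For $\delta\le\lambda\epsilon$, consider
$$\theta_k^\omega=\lambda x_{g(k)}+\delta\omega_{g(k)}u,$$
where $u$ is the direction of flexibility. Let each device list itself, then the rest of its fiber, and then the other fibers in the order provided by flexibility. These lists are exact for every $\omega$ and $\delta$.

Since the $x_i$ are $\epsilon$-separated, $\|\theta_k^\omega-\theta_{k'}^\omega\|\le2\lambda\|x_{g(k)}-x_{g(k')}\|$. By the claim, the $j$th neighbor of each device lies within $(j/K)^\beta$. All the configurations therefore belong to $\mathcal P_{\beta,0}(\pi)$, and Lemma 2 applies with $\delta_0=\lambda\epsilon$. ∎
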